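# Asymptopia without Smoothness Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet shrinkage is nearly minimax when the loss and the a priori class are symmetric in the wavelet coefficients. That hypothesis is phrased in terms of the method. We replace it by a symmetry of curves and images themselves: stability under *warps*, the changes of variable $x\mapsto x+v(x)$ in which $v$ has a small Lipschitz constant. We work in the periodic white noise model in dimension $d$, with noise level $n^{-1/2}$.

First, soft thresholding of $N$ wavelet coefficients is within a factor of order $(\log N)^{3/2}$ of minimax, simultaneously for every warp-stable norm and every closed convex warp-stable class, apart from a truncation term and a term for the mean.

Second, for squared error the class can be dropped. We compare with an oracle who is told the function up to a warp, and whose noise level is larger by a constant factor. At every function bounded by 1, a single polynomial-time estimator has risk at most a constant times $(\log\log n)^\gamma$ times the oracle's, plus $O(1/n)$. Here $\gamma=1$ for $d=1$ and $\gamma=2/(d+2)$ for $d\ge2$. In every dimension, no estimator improves the order of this factor.

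If warps are required to have Hölder continuous derivatives, both statements fail by a power of $n$, already for $d=1$.

**Key Words and Phrases:** Minimax Estimation, Spatial Adaptation, Oracle Inequalities, Deformable Templates, Wavelet Bases, Tree Approximation.

## 1 Minimaxity and Symmetry

Suppose we observe $Y\sim N(\theta,\sigma^2)$. Wolfowitz [23] showed that $Y$ is a minimax estimate of $\theta$ under every symmetric bowl-shaped loss. One procedure serves all these losses, and the hypotheses can be stated by someone who has never heard of the procedure.

We seek results with these two features for curves and images. We observe
$$Y(dx)=f(x)\,dx+\epsilon\,W(dx),\qquad x\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,\tag{1}$$
where $W$ is Gaussian white noise. The number $n=\epsilon^{-2}$ plays the role of the sample size.

## 2 Benchmarks for Curves

### 2.1 Benchmarks attached to a class

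Donoho, Johnstone, Kerkyacharian and Picard [12] proposed an analog of Wolfowitz's theorem: one shrinkage rule should be minimax, up to logarithms, for all losses and classes that are "bowl shaped and symmetric" in a suitable sense. They stated this as an informal principle. The main results in its direction are these.

⋆ In [12, 13], soft thresholding is shown to be nearly minimax for losses and classes from the Besov and Triebel scales. Symmetry there means invariance under sign changes of the wavelet coefficients.

⋆ Donoho [9] showed that, for squared error, an unconditional basis of a class is essentially the best basis in which to threshold.

⋆ Later methods, such as those of [3, 19], remove the logarithms for many Besov classes and $L^p$ losses.

### 2.2 Benchmarks attached to one object

⋆ Ideal spatial adaptation [11, 10] compares an estimator with the best piecewise polynomial fit for the true $f$. It holds at every $f$, up to powers of $\log n$. The competitor is confined to one family of fits.

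⋆ Cai and Low [5] attach a benchmark to each convex function, for estimation at a point. The competitor is unrestricted, but a shape constraint is assumed.

⋆ Compound decision theory [22, 18] compares with an unrestricted oracle who knows a vector of means up to a permutation. Permutations ignore the spatial arrangement of a curve.

### 2.3 Two questions

Is there a notion of symmetry, making no reference to a basis, under which the principle of [12] is true? And how closely can one approach an unrestricted oracle who knows the curve up to that symmetry?

## 3 Warps

### 3.1 The Setting

Distances on $\mathbb T^d$ are taken in the maximum norm. Fix $\eta\in(0,1/2]$, as small as desired. A **warp** is a map
$$\phi(x)=x+v(x),\qquad v:\mathbb T^d\to\mathbb R^d,\qquad |v(x)-v(y)|\le\eta|x-y|.$$
It is a bi-Lipschitz bijection of $\mathbb T^d$.

Warps can also act on a derivative. Put $\Lambda=(1-\Delta)^{1/2}$. For real $s$ and a $C^\infty$ warp $\phi$, let
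$$\phi_s^*g=\Lambda^{-s}\big[(\Lambda^sg)\circ\phi\big].$$

A *loss* is a Borel norm on distributions, possibly taking the value $+\infty$, which is finite and continuous on $C^\infty$. It is **stable of order $s$**, with constant $A$, if $\|\phi_s^*g\|\le A\|g\|$ for all $g$ and all smooth warps.

The norms of $L^p$ for $1\le p\le\infty$, and of the Orlicz, Morrey, Lipschitz, BMO and bounded variation spaces, are stable of order 0. Applying any of them to $\Lambda^sg$ gives a norm stable of order $s$. The Besov and Triebel norms of smoothness $\sigma$, with $p,q\ge1$ and with $p<\infty$ in the Triebel case, are stable of order $\sigma-1/2$. This is because smoothness $1/2$ can be measured by averaged first differences.

### 3.2 Basic Results

#### 3.2.1 Wavelet shrinkage is nearly minimax for every stable loss and class

Let $1,(\psi_I)$ be the periodized tensor Meyer basis [21], with levels $j\ge0$. Fix $J\ge1$ and put $N=2^{Jd}$. Let $\Pi_J$ be the projection on the constants and the levels $j<J$. The estimator $\hat f^*$ keeps the empirical mean, soft-thresholds the empirical coefficients at levels $j<J$ at
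$$t_N=2\epsilon\sqrt{\log N},$$
and sets all other coefficients to zero.

Write $\mathcal R(F)=\inf_{\hat g}\sup_{g\in F}E_g\|\hat g-g\|$ for the minimax risk in model (1). Let $H_s(f)$ consist of the square-integrable members of the closed convex hull of the $\phi_s^*f$. The closure is taken among distributions.

**Theorem 1.** *Let $f\in L^2$. With probability at least $1-1/N$, simultaneously for all real $s,s'$ and all losses that are stable of order $s'$ with some constant $A$,*
$$\|\hat f^*-f\|\le C\,A\,(\log N)^{3/2}\,\mathcal R\big(H_s(f)\big)+\|f-\Pi_Jf\|+t_N\|1\|.$$
*Here $C$ depends only on $d,\eta,s,s'$ and the wavelet.*

Call a class $F\subset L^2$ stable if $\phi_s^*F\subset A'F$ for some $s$, some $A'\ge1$ and all smooth warps. Suppose $F$ is also convex, and closed within $L^2$ in the topology of distributions. Then $H_s(f)\subset A'F$ for $f\in F$. By scaling, $\mathcal R(A'F)\le A'\mathcal R(F)$, so the bound holds throughout $F$ with $A'\mathcal R(F)$ in place of $\mathcal R(H_s(f))$.

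#### 3.2.2 Knowing the curve up to a warp is worth an iterated logarithm

An oracle is handed a template $f$ and told that the truth is $f\circ\phi$ for some warp. The oracle may use any procedure. Its risk at noise level $\epsilon$ is
$$R^*(f,\epsilon)=\inf_{\hat g}\ \sup_\phi\ E_{f\circ\phi}\|\hat g-f\circ\phi\|_2^2 .$$
No convex hull is taken. Put
$$\gamma=1\quad(d=1),\qquad \gamma=\frac2{d+2}\quad(d\ge2).$$

**Theorem 2.** *There are constants $\kappa_0\ge1$ and $C$, depending only on $d$ and $\eta$, with the following properties.*

*[1] For $n\ge16$ there is an estimator $\hat f$, computable in time polynomial in $n$, such that for every measurable $f$ with $|f|\le1$,*
$$E_f\|\hat f-f\|_2^2\le C(\log\log n)^\gamma\,R^*(f,\kappa_0\epsilon)+C\epsilon^2.$$

*[2] For every fixed $\kappa\ge1$ there is $c=c(d,\kappa)>0$ such that, for all large $n$,*
$$\inf_{\hat f}\ \sup_{|f|\le1}\ \frac{E_f\|\hat f-f\|_2^2}{R^*(f,\kappa\epsilon)+\epsilon^2}\ \ge\ c\,(\log\log n)^\gamma .$$

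*For each fixed $\kappa\ge\kappa_0$, the left side in [2] therefore has exact order $(\log\log n)^\gamma$.*

#### 3.2.3 Smoother warps admit no such results

**Theorem 3.** *Let $d=1$ and $1<\alpha\le2$, and let $n$ be an integer. Admit only warps with $|v'(x)-v'(y)|\le|x-y|^{\alpha-1}$. For every estimator there is an $f$ with $|f|\le1$ at which its squared $L^2$ risk exceeds an absolute constant $c>0$. Yet at noise level $\kappa\epsilon$, the minimax squared $L^2$ risk over the closed convex hull of the admitted $f\circ\phi$ is at most $C_{\alpha,\kappa}\,n^{-(1-1/\alpha)/3}$.*

### 3.3 Interpretation

Theorem 1 gives the principle of [12] an intrinsic meaning. Anyone whose loss and convex class are insensitive to slight distortions of the axes is nearly optimally served by wavelets. No unconditional basis is assumed, and $L^1$ and $L^\infty$ have none.

Theorem 2 assumes no smoothness and no shape. Procedures that search for features usually pay $\log n$ per feature for not knowing where it lies. A slight warp, however, already forces the oracle to conduct a comparable search. What the oracle retains is knowledge of the *scale* of each feature. There are about $\log n$ scales, and searching among them costs $\log\log n$.

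The exponent has a geometric source. On a line, a feature can have large energy and only a bounded number of movable parts. For $d\ge2$, a feature of energy $L\epsilon^2$ costs the oracle at least a constant times $L^{d/(d+2)}\epsilon^2$.

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $f$ or $n$.

## 4 Proof of Theorem 1

### 4.1 Sign changes are averages of warps

Let $k$ be the probability density on $\mathbb R^d$ proportional to $(1+u_1^2+\dots+u_d^2)^{-d}$. Let $k_j$ be the periodization of $2^{jd}k(2^j\cdot)$. A *multiplier at level $j$* is an operator
$$Mg=\sum_{I\text{ at level }j}m_I\langle g,\psi_I\rangle\psi_I,\qquad |m_I|\le1.$$

**Lemma 1.** *For each $s$ there is $c_s\in(0,1]$ such that, for every multiplier $M$ at any level $j$, some random smooth warp $\phi$ satisfies*
$$E\,\phi_s^*g=k_j*g+c_sMg\qquad\text{for all }g.$$

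*Proof.* The kernel of $\Lambda^sM\Lambda^{-s}$ is $\operatorname{div}_y\Psi(x,y)$, where
$$\Psi(x,y)=\sum_I m_I\,(\Lambda^s\psi_I)(x)\,(\nabla\Delta^{-1}\Lambda^{-s}\psi_I)(y).$$
The mother wavelets have smooth, compactly supported Fourier transforms that vanish near 0. So the two factors are periodizations of $2^{js+jd/2}a(2^jx-l)$ and $2^{-j-js+jd/2}b(2^jy-l)$, with $a,b$ in a bounded subset of the Schwartz class. Summing over $l$ gives
$$|\partial^\beta\Psi(x,y)|\le C\,2^{j(|\beta|-1)}k_j(y-x),\qquad|\beta|\le2.$$
Also $|\nabla k_j|\le C2^jk_j$.

For $0\le t\le1$ put
$$\rho_t(x,y)=k_j(y-x)+tc_s\operatorname{div}_y\Psi(x,y),\qquad w_t=-c_s\Psi/\rho_t .$$
If $c_s$ is small, then $\rho_t\ge k_j(y-x)/2$, and the first derivatives of $w_t$ in $x$ and $y$ are at most $Cc_s$. By construction $\partial_t\rho_t+\operatorname{div}_y(\rho_tw_t)=0$.

Draw one point $U$ with density $k_j$. For every $x$, solve
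$$\dot y_t=w_t(x,y_t),\qquad y_0=x+U,$$
and set $\phi(x)=y_1$. By the continuity equation, $\phi(x)$ has density $\rho_1(x,\cdot)$. By Gronwall's inequality, the derivative of $\phi$ differs from the identity by at most $Cc_s\le\eta$. Thus $\phi$ is a smooth warp, and for smooth $h$,
$$E\,h\circ\phi=k_j*h+c_s\Lambda^sM\Lambda^{-s}h.$$
The warp depends smoothly on $U\in\mathbb T^d$. The average is therefore a limit of Riemann sums, and the identity extends to distributions. Take $h=\Lambda^sg$. ∎

### 4.2 Consequences for the loss and the class

Apply Lemma 1 at order $s'$, once to $M$ and once to the zero multiplier, and subtract. For smooth $g$ this gives
$$\|Mg\|\le CA\|g\|.\tag{2}$$

Let $\theta_I=\langle f,\psi_I\rangle$ and $\tau_I=\min(|\theta_I|,\epsilon)$, and fix a level $j$. By Lemma 1 at order $s$, the class $H_s(f)$ contains the hypercube
$$g_\omega=k_j*f+c_s\sum_{I\text{ at level }j}\omega_I\tau_I\psi_I,\qquad\omega_I=\pm1 .$$
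Give $\omega$ the uniform prior, and let $\omega'$ be a second draw from its posterior. The triangle inequality gives $2\mathcal R(H_s(f))\ge E\|g_\omega-g_{\omega'}\|$.

The differences $\omega_I-\omega'_I$ are independent and symmetric. Since $c_s\tau_I\le\epsilon$, the numbers $p_I=E|\omega_I-\omega_I'|$ exceed an absolute positive constant. Jensen's inequality now yields
$$\mathcal R(H_s(f))\ge c\,E\Big\|\sum_I\omega_Ip_I\tau_I\psi_I\Big\|.\tag{3}$$

With probability at least $1-1/N$, all $N$ noise coefficients are at most $t_N$ in size. On this event,
$$|\hat\theta_I-\theta_I|\le\min(|\theta_I|,2t_N)\le4\sqrt{\log N}\,\tau_I.$$
So, for every $\omega$, the error at level $j$ is $C\sqrt{\log N}$ times a multiplier applied to the function inside the norm in (3). By (2) and (3), its norm is at most $CA\sqrt{\log N}\,\mathcal R(H_s(f))$. Adding the $J$ levels, the error in the mean and the tail proves the theorem. ∎

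## 5 Proof of the Upper Bound in Theorem 2

By adding and subtracting an independent white noise, split $Y$ into independent copies $Y',Y''$ with noise level $\sqrt2\epsilon$. Divide everything by $\sqrt2\epsilon$. The noise level is then 1, and $|f|^2\le n$.

We use Fano's inequality in the following form (see [14]). Suppose the signal $g$ is random, and every $L^2$ ball of radius $r$ has prior mass at most $p$. At noise level $\sigma$, any estimate falls within $r$ of $g$ with probability at most
$$\frac{E\|g-g_0\|_2^2/(2\sigma^2)+\log2}{\log(1/p)},\tag{4}$$
where $g_0$ is any fixed function.

### 5.1 Oscillation

Cubes are parallel to the axes. A cube $Q$ has side $\ell(Q)$ and volume $|Q|$. Its concentric dilate $kQ$ is the whole torus if $k\ell(Q)\ge1$. Write $f_D$ for the mean of $f$ on $D$, and
$$V(D)=\int_D|f-f_D|^2 .$$
A *region* is a cube or, when $d\ge2$, a *ring*: a cube with one of its proper dyadic subcubes, the *hole*, removed. Define
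$$\mathcal A(t)=\sup\sum_i\min\{V(D_i),t\},$$
the supremum being over disjoint regions. Let $\mathcal A_B(t)$ be the same supremum over regions inside $B$. We abbreviate $\mathcal A=\mathcal A(1)$.

The next three lemmas are proved in the Appendix.

**Lemma 2.** $\mathcal A\le C\,R^*(f,1)$.

**Lemma 3.** *A cube $B$ can be partitioned into at most $C(1+\mathcal A_B(t)/t)$ regions with $V\le t$. For $d\ge2$ they are dyadic subcubes of $B$ and differences of two such cubes, and each hole is a union of pieces.*

**Lemma 4.** *For $t\ge1$, $\ \mathcal A(t)\le C\,t^\gamma\mathcal A$.*

For a dyadic cube $Q$ of the torus, let $\mathcal H_Q$ be the space of functions of mean zero that vanish off $3Q$ and are constant on dyadic cubes of side $\ell(Q)/2$. Let $b_Q$ be the norm of the projection of $f$ on $\mathcal H_Q$. Let $h_Q$ be the norm of its projection on the Haar functions of $Q$. Then
$$h_Q^2\le b_Q^2\le V(3Q),\qquad V(3Q)=b_Q^2+\sum_{Q'\subset3Q,\ \ell(Q')<\ell(Q)}h_{Q'}^2 .\tag{5}$$

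We also have, for every dyadic $P$,
$$\sum_{Q\subset P}b_Q^2\le C\,V(3P).\tag{6}$$
To see this, replace $f$ by $(f-f_{3P})1_{3P}$, and let $f_i$ be its Haar component at level $i$. If $Q$ has level $j$, then $f_i$ is orthogonal to $\mathcal H_Q$ unless $i\le j$ and $3Q$ crosses the grid of level $i+1$. Hence the sum of $b_Q(f_i)^2$ over level $j$ is at most $C2^{i-j}\|f_i\|_2^2$. Young's convolution inequality gives (6).

### 5.2 The estimator

Call a dyadic cube *admissible* if $|Q|\ge1/n$. A *tree* is a set of admissible cubes that contains the torus and is closed under taking parents.

Counting the cubes of a tree would charge too much for crossing a dyadic boundary, so we use a smoothed count. For $2^{-j}\ge\ell(Q)$, let $Q^{[j]}$ be the cube concentric with $Q$ of side $2^{1-j}-\ell(Q)$. For a set $S$ of cubes put
$$\pi(S)=\sum_{j\ge0}2^{jd}\,\Big|\bigcup_{Q\in S,\ \ell(Q)\le2^{-j}}Q^{[j]}\Big|.$$
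This penalty has three properties.

(a) Adding ancestors to $S$ does not change $\pi$, because $Q\subset Q'$ implies $Q'^{[j]}\subset Q^{[j]}$.

(b) For a tree $T$, we have $|T|\le\pi(T)\le3^d|T|$.

(c) If $S$ has a cube of side $2\ell(Q)$ within distance $C\ell(Q)$ of $Q$, then adding $Q$ raises $\pi$ by at most a constant. Indeed, the $j$th term rises by $O(2^j\ell(Q))$.

**Step 1.** Let $y_Q$ be the projection of $Y'$ on $\mathcal H_Q$. Choose a tree $\hat T$ maximizing
$$\sum_{Q\in T}\|y_Q\|_2^2-\lambda\pi(T),$$
where $\lambda=\lambda(d)$ is fixed below.

**Step 2.** Let $T^+$ be the tree of all $Q$ such that $7Q$ contains a member of $\hat T$ of side $\ell(Q)$. The maximal dyadic cubes not in $T^+$ are the *cells*. They partition the torus, and their number $\nu$ is at most $C|\hat T|$.

**Step 3.** List the cells in depth-first order. Using $Y''$, fit a function that is constant on runs of consecutive cells. Choose the runs by penalized least squares, with penalty $C\{1+k\log(e\nu/k)\}$ for $k$ breaks.

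By (a), Step 1 may be carried out over arbitrary sets of admissible cubes. Since $\pi$ is a weighted covering cost, this is a minimum cut problem. Step 3 is a dynamic program. Both take polynomial time.

### 5.3 Properties of the cells

Let $z_Q$ be the noise in $y_Q$. By (6), the covariance operator of the whole family $(z_Q)$ has norm at most $C$. Hence $E\exp(c\sum_S\|z_Q\|_2^2)\le e^{C|S|}$ for every finite $S$. There are at most $C^m$ subtrees of size $m$ with a given root. So for a suitable $\lambda_0$, the variables
$$\xi_Q=\sup_{S}\sum_{Q'\in S}\big(\|z_{Q'}\|_2^2-\lambda_0\big)\quad\text{satisfy}\quad\Pr(\xi_Q>u)\le Ce^{-cu}.\tag{7}$$
Here $S$ runs over the finite subtrees rooted at $Q$, the empty one included. Take $\lambda=4\lambda_0$.

**Their number.** For any tree $T$, the optimality of $\hat T$ gives
$$\lambda\pi(\hat T)\le\lambda\pi(T)+2\sum_{\hat T\setminus T}b_Q^2+2\lambda_0|\hat T|+2\xi_{\mathbb T^d}.$$
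Let $T$ consist of the torus and the admissible cubes with $V(3Q)>1$. On each level, $\sum_Q\min\{V(3Q),1\}\le C\mathcal A$. Therefore
$$E\nu\le C(1+\mathcal A\log n).\tag{8}$$

**Their geometry.** For a cell $P$, the cube $7P$ contains no member of $\hat T$ of side at most $\ell(P)$. Consequently,
$$\text{no member of }T^+\text{ of side at most }\ell(P)/8\text{ meets }6P.\tag{9}$$
Apply (9) to the parents of cells. If $5P$ and $5P'$ meet, the cells $P$ and $P'$ must have comparable sides. So the cells fall into $C$ families, within each of which the cubes $5P$ are disjoint. In particular,
$$\sum_P\min\{V(5P),t\}\le C\mathcal A(t).\tag{10}$$

**What they contain.** A *forest over $P$* is a union of finite subtrees rooted at cubes of side $\ell(P)$ in $3P$. Such a forest $S$ is disjoint from $\hat T$.

Add its admissible cubes to $\hat T$, largest first. The parent of $P$ lies in $T^+$, so (c) applies at each addition. By (a) and optimality, these cubes have $\sum\|y_Q\|_2^2\le C|S|$. An inadmissible cube has $b_Q^2\le3^d$. Using (7) and (6), we obtain
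$$\sum_{Q\in S}b_Q^2\le C_0|S|+\zeta_P\qquad\text{for every forest }S\text{ over }P,\tag{11}$$
where
$$\zeta_P=\min\{\zeta'_P,\ CV(5P)\},\qquad \zeta_P'=2\sum_{Q\subset3P,\ \ell(Q)=\ell(P)}\xi_Q .$$

### 5.4 What the cells miss, the oracle misses

The following is the main step. It holds for every realization of $Y'$.

**Proposition 1.** *There is a constant $\sigma=\sigma(d,\eta)\ge1$ such that*
$$\sum_PV(P)\le C\Big\{R^*(f,\sigma)+\sum_{P:\,V(P)>1}\zeta_P\Big\}.$$

We need one fact about finite sets. Put $a=\eta/8$ and $\delta=a/14$. Call a dyadic cube $Q$ *crowded* for a finite set $Z$ if $\operatorname{diam}(Z\cap5Q)>\delta\ell(Q)$.

**Lemma 5.** *At most $C|Z|$ cubes are crowded for $Z$.*

*Proof.* Order $Z$ so that each $z_i$ is as far as possible from its predecessors. Let $r_i$ be that distance, with $r_1=\infty$. The points with $r_i>r$ form an $r$-net of $Z$.

If $Q$ is crowded, then $6Q$ contains two points of this net for $r=\delta\ell(Q)/3$. The later of the two has $\delta\ell(Q)/3<r_i\le6\ell(Q)$. A given $z_i$ can play this role for at most $C$ cubes. ∎

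*Proof of Proposition 1.* Put $\mathcal E=\sum_PV(P)$ and $\Gamma=\mathcal A+\sum_{V(P)>1}\zeta_P$. By Lemma 2 we may assume $\mathcal E>C_1\Gamma$, where $C_1$ is a large constant chosen last. We must show $R^*(f,\sigma)\ge c\mathcal E$.

**(i) Features.** Call a cell *heavy* if $V(P)>1$. There are at most $\mathcal A$ heavy cells, and the other cells contribute at most $\mathcal A$ to $\mathcal E$. So heavy cells exist, and $\Gamma\ge1$.

Expand $V(3P)$ by (5). By (11), the terms from cubes of side at least $\ell(P)/4$ total at most $C+\zeta_P$. By (9), the smaller cubes lie inside cells. Hence $\sum_{P\text{ heavy}}V(3P)\le C\mathcal E$.

Choose a family $\mathcal P$ of heavy cells with disjoint $5P$ and with $\sum_{\mathcal P}V(P)\ge c\mathcal E$. Put
$$g=\sum_{P\in\mathcal P}(f-f_P)1_{3P},\qquad\text{so that}\qquad\|g\|_2^2\le C\mathcal E.$$

Partition each $P\in\mathcal P$ by Lemma 3 with $t=1$. This gives $K\le C\Gamma$ pieces $D_k$ in all. Each contains a dyadic cube $Q_k$ with $|Q_k|\ge c|D_k|$. Put $e_k=|Q_k|\,g_{Q_k}^2$. Since $V(D_k)\le1$, we have $\int_{D_k}g^2\le C(e_k+1)$. Thus $\mathcal E_0=\sum_ke_k$ is comparable to $\mathcal E$.

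For $S\subset\{1,\dots,K\}$, let $m(S)$ be the number of dyadic cubes $Q$ with $Q_k\subsetneq Q\subset P$ for some $k\in S$ and $P\in\mathcal P$. The Haar terms of these cubes determine the means $g_{Q_k}$ for $k\in S$. So Bessel's inequality and (11) give
$$\sum_{k\in S}e_k\le C_0\,m(S)+\Gamma.\tag{12}$$

**(ii) A random warp.** Let $x_k$ be the center of $Q_k$, and let $X=\{x_k\}$. A *switch* is a pair $(r,G)$ such that:

- $r$ is a power of $1/8$ with $r\ge\min_k\ell(Q_k)$;
- $G$ is a nonempty subset of $X$ lying in some $P\in\mathcal P$ with $\ell(P)\ge r$;
- $\operatorname{diam}G\le\delta r$ and $\operatorname{dist}(G,X\setminus G)\ge r$.

Distinct switches with the same $r$ have disjoint sets $G$. Give each switch an independent fair bit $\omega_{r,G}\in\{0,1\}$, and put
$$v_k=a\sum_{(r,G):\,x_k\in G}r\,\omega_{r,G}.$$
The contributions of scale $r$ to $v_k$ and $v_{k'}$ can differ only if $r\le|x_k-x_{k'}|$. Summing a geometric series gives $|v_k-v_{k'}|\le\frac\eta4|x_k-x_{k'}|$. Similarly $v_k\le\frac\eta4\ell(P)$ when $x_k\in P$.

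Let $\mathbf e$ be the first coordinate vector, and define
$$v(x)=\max_k\big(v_k-\tfrac\eta2|x-x_k|\big)_+,\qquad\Phi(x)=x+v(x)\mathbf e,\qquad\phi=\Phi^{-1}.$$
Then $v(x_k)=v_k$, and $\phi$ is a warp. It maps each $3P$, $P\in\mathcal P$, onto itself and fixes all other points. Hence
$$f\circ\phi=(f-g)+g\circ\phi.\tag{13}$$

**(iii) The features are unlikely to land near a given set.** For a fixed finite set $Z$ and a fixed $S$, we claim that
$$\Pr\big\{\operatorname{dist}(\Phi(x_k),Z)\le2\ell(Q_k)\ \text{ for all }k\in S\big\}\le2^{-c\,m(S)+CK+C|Z|}.\tag{14}$$

Call a switch $(r,G)$ *active* if $G$ contains some $x_k$ with $k\in S$ and $\ell(Q_k)\le\delta r$. Fix one such $k$ for each active switch.

We first count the active switches. The cubes counted by $m(S)$ form at most $K$ chains, so at least $m(S)/3-K$ of them have side a power of $1/8$. Discard those that contain a $Q_k$ of side greater than $\delta\ell(Q)$, and those crowded for $X$. By Lemma 5, at most $CK$ cubes are discarded. For each remaining $Q$, the pair $(\ell(Q),X\cap5Q)$ is an active switch, and each switch arises from at most $2^d$ cubes. So there are at least $c\,m(S)-CK$ active switches.

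Now reveal the bits in order of decreasing $r$. At an active switch, let $p$ be the position to which the coarser switches have moved $x_k$. The finer switches will move it by at most $ar/7$, and $2\ell(Q_k)\le ar/7$. So the event in (14) requires $Z$ to meet the ball $B_\omega$ with center $p+\omega ar\mathbf e$ and radius $2ar/7$, where $\omega$ is the current bit.

Call the switch *ambiguous* if $Z$ meets both $B_0$ and $B_1$. This is determined before $\omega$ is revealed. The two balls are $3ar/7>\delta r$ apart. So at an ambiguous switch, the dyadic cube of side $r$ containing $\Phi(x_k)$ is crowded for $Z$. For a given $r$, the points $\Phi(x_k)$ of different switches are at least $3r/4$ apart. By Lemma 5, there are never more than $C|Z|$ ambiguous switches.

At every other active switch, the requirement is met with conditional probability at most $1/2$. The product over these switches of $2\cdot1\{Z\cap B_\omega\ne\emptyset\}$ therefore has expectation at most 1. On the event in (14), the product is at least $2^{c\,m(S)-CK-C|Z|}$. This proves (14).

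**(iv) Small balls.** Fix $h\in L^2$. We bound the probability that
$$\|h-g\circ\phi\|_2^2\le\mathcal E_0/16.\tag{15}$$
We may assume $\|h\|_2^2\le C\mathcal E_0$, since otherwise (15) is impossible.

Let $u$ be a large constant. Let $Z$ be the set of centers of the minimal dyadic cubes on which $\int h^2\ge3^{-d}u$. These cubes are disjoint, so $|Z|\le C\mathcal E_0/u$.

Suppose (15) holds, and let $S=\{k:\int_{\Phi(Q_k)}h^2\ge u\}$. The set $\Phi(Q_k)$ meets at most $3^d$ dyadic cubes of side $\ell(Q_k)$. So $\operatorname{dist}(\Phi(x_k),Z)\le2\ell(Q_k)$ for every $k\in S$.

The Jacobian of $\Phi$ is at least $1/2$. Hence, for $k\notin S$,
$$\frac{e_k}2\le\int_{\Phi(Q_k)}(g\circ\phi)^2\le2u+2\int_{\Phi(Q_k)}|h-g\circ\phi|^2 .$$
Thus $\sum_{k\notin S}e_k\le4uK+\mathcal E_0/4$. If $C_1$ is large compared with $u$, then (12) gives $m(S)\ge c\mathcal E_0$.

Sum (14) over the at most $2^K$ sets $S$ with this property. The probability of (15) is at most
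$$2^{-c\mathcal E_0+CK+C\mathcal E_0/u}\le e^{-c'\mathcal E_0},$$
provided we choose first $u$ and then $C_1$ large.

Finally, apply (4) to the random signal (13), with $g_0=f-g$. Any estimate has squared error at most $\mathcal E_0/16$ with probability at most
$$\frac{C\mathcal E_0/\sigma^2+\log2}{c'\mathcal E_0}.$$
This is below $1/2$ when $\sigma$ and $C_1$ are large. Hence $R^*(f,\sigma)\ge\mathcal E_0/32$. ∎

### 5.5 Conclusion

Put $L=\log\log n\ge1$, and let $\Pi$ denote averaging over the cells. Then
$$\|\hat f-f\|_2^2=\sum_PV(P)+\|\hat f-\Pi f\|_2^2.$$

**The first term.** Heavy cells belong to the nonrandom set $\{Q:V(Q)>1\}$, which has at most $C\mathcal A\log n$ members. For any constant $C'$,
$$\zeta_P\le C\min\{V(5P),L\}+(\zeta'_P-C'L)_+ .$$
By (7), if $C'$ is large then $E(\zeta_Q'-C'L)_+\le C/\log n$ for every fixed $Q$. With (10) and Proposition 1, this gives
$$E\sum_PV(P)\le C\{R^*(f,\sigma)+\mathcal A(L)\}.$$

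**The second term.** We use the model selection theorem of Birgé and Massart [3]. Suppose nonzero subspaces $S_m$ carry weights $x_m\ge0$ with $\sum e^{-x_m}\le2$. At unit noise, least squares with penalty a sufficiently large multiple of $\dim S_m+x_m$ estimates any mean $\mu$ with risk at most
$$C\min_m\{\operatorname{dist}^2(\mu,S_m)+\dim S_m+x_m\}.$$
Given $Y'$, this applies to Step 3, with $\mu=\Pi f$ and weights of order $k\log(e\nu/k)$.

If $V(\mathbb T^d)\le L$, the model with no breaks gives risk at most $C\{\mathcal A(L)+1\}$.

Otherwise $k_0=\mathcal A(L)/L\ge1$. Lemma 3 gives a step function within squared distance $\mathcal A(L)$ of $f$. In depth-first order, dyadic cubes are intervals and rings are unions of at most two intervals. So this step function has at most $Ck_0$ breaks, and applying $\Pi$ at most doubles their number. By Jensen's inequality and (8), the risk is at most
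$$C\{\mathcal A(L)+k_0\log(e+E\nu/k_0)\}\le C\{\mathcal A(L)+k_0\log(CL\log n)\}\le C\mathcal A(L).$$

By Lemmas 4 and 2, $\mathcal A(L)\le CL^\gamma R^*(f,\sigma)$. Undoing the scaling proves part [1], with $\kappa_0=\sqrt2\,\sigma$. ∎

## 6 Discussion

### 6.1 Scope

We have treated only the periodic white noise model. We do not claim that the power $3/2$ in Theorem 1 is the best possible.

Theorem 2 concerns squared error, and its oracle has a fixed fraction of our sample size. It does not determine the best factor at exactly equal noise levels. Also, a warp of a smooth curve is in general only Lipschitz, so Theorem 2 does not reward smoothness beyond one derivative. Theorem 1 does, through the order $s$.

### 6.2 Relations to other work

The last step in the proof of Theorem 1 is the argument of [12]: shrinkage dominates the noise, and a hypercube supplies the lower bound. The new ingredient is Lemma 1, whose flow adapts Moser's method [20] for prescribing a volume form.

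Deformed templates as models for images go back to Grenander and his collaborators [1]. Stability under deformations is central to Mallat's scattering theory [24]. The oracle of Theorem 2 is modelled on Robbins' [22], with warps in place of permutations.

Birgé [2] compared the Grenander estimator with the best histogram for each decreasing density. Gach, Nickl and Spokoiny [16] prove local oracle inequalities for Haar density estimators. Fraysse [15] shows that minimax rates describe the behavior of standard estimators at generic members of Besov spaces.

Tree selection is studied in [10, 7], and the rings of Lemma 3 come from [8]. Lemma 5 is a form of a standard fact about well-separated pairs [6]. An iterated logarithm caused by unknown scale also appears in the work of Gao, Han and Zhang [17] on monotone step functions.

## 7 Appendix

### 7.1 Proof of Lemma 2

**Reduction to cubes.** Let $D$ be a region. Let $\mathcal W$ be the family of maximal dyadic cubes $W$ with $9W\subset D$. The cubes $4W$ fall into $C$ families of disjoint cubes. We claim that
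$$V(D)\le C\sum_{W\in\mathcal W}V(2W).\tag{16}$$

This is the usual chain argument for John domains [4]. Each $W$ is joined to a fixed central cube $W_0$ by a chain of touching cubes $W'\in\mathcal W$ with $W\subset CW'$. For a cube, follow the segment to its center. A ring is a union of layers, each consisting of $2^d-1$ sibling cubes. Since $d\ge2$, each layer is connected through faces and shares a face of one of its cubes with the next larger layer. So one travels outward through the centers of cubes and faces.

Put $a_W^2=V(2W)/|W|$. On $W$ we then have
$$|f_{2W}-f_{2W_0}|\le C\sum_{W'}a_{W'}1_{CW'}.$$
By duality and the Hardy–Littlewood maximal theorem, the right side has $L^2$ norm at most $C\|\sum a_{W'}1_{W'}\|_2$. This proves (16).

It therefore suffices to bound $\sum_i\min\{V(B_i),1\}$ for finitely many cubes $B_i$ of side at most $1/2$ whose doubles are disjoint.

**A hypercube of warps.** For such a cube $B$,
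$$V(B)=\frac1{2|B|}\iint_{B\times B}|f(x)-f(y)|^2\,dx\,dy.$$
Divide the segment from $x$ to $y$ into $\lceil2/\eta\rceil$ equal steps. This yields a vector $w$ with $|w|\le\eta\ell(B)/2$ and
$$\int_B|f(x+w)-f(x)|^2dx\ge cV(B).$$

Let $\chi$ equal 1 on $B$ and 0 off $2B$, with Lipschitz constant $2/\ell(B)$. Then $x+t\chi(x)w$ is a warp for $0\le t\le1$, and the warped function is $L^2$-continuous in $t$. So for each $i$, some such warp changes $f$ by a function $g_i$ supported in $2B_i$, with $\|g_i\|_2^2=c\min\{V(B_i),1\}\le1$.

These warps can be applied independently. The orbit of $f$ thus contains all the functions $f+\sum_i\omega_ig_i$ with $\omega_i\in\{0,1\}$. Under the uniform prior, the problem splits into independent two-point problems, with Bayes risks at least $c\|g_i\|_2^2$. ∎

### 7.2 Proof of Lemma 3

Put $p=\mathcal A_B(t)/t$. For $d=1$, cut off intervals with $V=t$ from left to right. There are at most $p$ of them.

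Let $d\ge2$. Call a dyadic subcube of $B$ *large* if $V>t$, and *small* otherwise. We may assume $B$ is large. The large cubes form a finite tree with at most $p$ leaves. It splits into at most $2p$ chains $Q_0\supset\dots\supset Q_m$, in which $Q_{i+1}$ is the only large child of $Q_i$, and $Q_m$ is a leaf or a branching node.

On each chain, start at $i=0$. Let $i'$ be the first index with $V(Q_i\setminus Q_{i'})>t$. Take as pieces $Q_i\setminus Q_{i'-1}$, if it is nonempty, and the small children of $Q_{i'-1}$. Then restart at $i'$.

When there is no such $i'$, take $Q_i\setminus Q_m$, if it is nonempty, and the small children of $Q_m$. The rings $Q_i\setminus Q_{i'}$ are disjoint, so there are at most $p$ restarts in all. ∎

### 7.3 Proof of Lemma 4

The case $d=1$ is immediate. Let $d\ge2$. We show that for every cube $B$,
$$V(B)\le CK^{1+2/d},\qquad K=1+\mathcal A_B(1).\tag{17}$$
Treating the cases $V(B)\le1$ and $V(B)>1$ separately, (17) gives $\min\{V(B),t\}\le Ct^\gamma\mathcal A_B(1)$. The lemma follows by (16) and summation.

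Partition $B$ by Lemma 3 with $t=1$. Let $\bar f$ equal $f_D$ on each piece $D$, so that $\|f-\bar f\|_{L^2(B)}^2\le K$. Subtract a constant to give $\bar f$ median zero. Let $\Sigma$ be the union of the interfaces between pieces, with surface measure, and let $[\bar f]$ be the jump across $\Sigma$. With $q=2(d-1)/d$, we claim that
$$\int_\Sigma|[\bar f]|^q\le CK.\tag{18}$$

**Clean points.** Call $x\in\Sigma$ *clean* if the open cube $B_x$ centered at $x$, of volume $36/[\bar f](x)^2$, is cut by $\Sigma$ into two halves, each lying in one piece. Then $V(B_x)\ge(3-\sqrt2)^2>1$, and the integral of $|[\bar f]|^q$ over $\Sigma\cap B_x$ is a constant.

By Besicovitch's theorem, the clean points are covered by $C$ families of disjoint cubes $B_x$. Each family has at most $K$ members. So the clean points contribute at most $CK$ to (18).

**The other points.** The outer cubes and holes of the pieces have at most $CK$ faces. For such a face $e$, let $\Sigma_e$ be the set of points of $\Sigma$ for which $e$ is the smallest face containing them.

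Suppose $\Sigma_e$ has positive measure. Let $D_\pm$ be the pieces on the two sides of a generic point of $\Sigma_e$, and let $B_\pm$ be the two dyadic cubes with face $e$. By the minimality of $e$, the outer cube of $D_\pm$ contains $B_\pm$. So $B_\pm\setminus D_\pm$ is empty or is a single smaller cube, the hole of $D_\pm$. It follows that $\Sigma_e$ is $e$ minus the faces of these holes, and that $[\bar f]$ is constant on $\Sigma_e$.

Split $e$ into $4^{d-1}$ equal subfaces. A hole meets the adjoining dyadic cubes of at most half of them. The two holes can account for all of them only if their faces cover $e$, which we have excluded. So some subface has its two adjoining cubes inside $D_+$ and $D_-$.

Consequently, either a fixed fraction of $\Sigma_e$ is clean, or $[\bar f]^2|B_+|\le C$. In the second case $\Sigma_e$ contributes at most $C$. This proves (18).

**Isoperimetry.** The function $|\bar f|^q\operatorname{sgn}\bar f$ has median zero. Its $L^{d/(d-1)}(B)$ norm is therefore at most $C$ times its total variation. Each piece has perimeter at most $C|D|^{q/2}$. By (18) and two uses of Hölder's inequality,
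$$\|\bar f\|_2^q\le C\Big(\int_\Sigma|[\bar f]|^q\Big)^{1/q}\Big(\sum_D(\bar f_D^2|D|)^{q/2}\Big)^{1-1/q}\le CK^{1/q}\big(K^{1-q/2}\|\bar f\|_2^q\big)^{1-1/q}.$$
The exponent of $K$ equals $(d+2)/(2d)$. Hence $\|\bar f\|_2^2\le CK^{1+2/d}$, which gives (17). ∎

### 7.4 Proof of the Lower Bound in Theorem 2

We return to the original scale. Constants may now depend on $\kappa$, and $n$ is large.

#### 7.4.1 Case I: curves

Take $m\asymp\log n$ widths $w_i=4^{-i}$ in $[\epsilon,1/16]$. Put $\mu^2=\frac12\log m$ and
$$f_i=\tfrac12 1_{[0,1/2)}+a_i1_{[0,w_i)},\qquad a_i=\mu\epsilon/\sqrt{w_i}\le\tfrac12 .$$
These functions are at least $\mu\epsilon$ apart, and each is within $\mu\epsilon$ of $\frac121_{[0,1/2)}$. By (4), every estimator has risk at least $c\mu^2\epsilon^2$ at some $f_i$.

The warps of $f_i$ have the form $\frac121_{[x,x')}+a_i1_{[x,x+w)}$. The arc $[x,x')$ and its complement both have length at least $1/3$. The squared distance between two such functions is comparable to
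$$|\Delta x|+|\Delta x'|+a_i^2|\Delta w|.$$
So a maximal $\epsilon$-separated subset of the orbit has at most $Cu^6$ points in any ball of radius $u\epsilon$, for $u\ge1$.

Use least squares over this subset. For large $u$, a point at distance $u\epsilon$ from the truth is preferred to the nearest point with probability at most $e^{-cu^2}$. Summing over the points gives $R^*(f_i,\kappa\epsilon)\le C\epsilon^2$. The ratio in [2] is thus at least $c\mu^2\asymp\log\log n$.

#### 7.4.2 Case II: $d\ge2$

Let $\tau$ be proportional to $(1-|x|)_+$, with $\|\tau\|_2=1$, and put $\tau_w=w^{-d/2}\tau(\cdot/w)$. For $w\le w'$ we have $\langle\tau_w,\tau_{w'}\rangle\le C(w/w')^{d/2}$. So we can choose a geometric sequence of widths in $[n^{-1/(4d)},1/100]$, of length comparable to $\log n$, for which the Gram matrix of the $\tau_w$ has spectrum in $[1/2,2]$.

From these widths form $m\asymp(\log n)^{d/(d+2)}$ disjoint blocks, each of size $p\asymp(\log n)^{2/(d+2)}$. Pick one width $w_i$ from each block, and put
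$$f=\epsilon\sum_{i=0}^m\mu_i\tau_{w_i},\qquad w_0=n^{-1/(2d)},\quad\mu_0^2=C_2\log n,\quad\mu_i^2=\mu^2=\tfrac18\log p\ \ (i\ge1).$$
Then $|f|\le1$. The term $i=0$ is a landmark, and $C_2$ is a large constant.

**Without the template.** Choose the widths uniformly and independently. Two templates that differ in at least $m/2$ blocks are at squared distance at least $m\mu^2\epsilon^2/2$. So a ball of squared radius $m\mu^2\epsilon^2/9$ has prior mass at most $2^mp^{-m/2}\le p^{-m/3}$.

Take $g_0$ in (4) to be the landmark. The numerator is then at most $m\mu^2+\log2$. Hence every estimator has risk at least $c\,m\mu^2\epsilon^2$ at some template.

**With the template.** Split the data in two. With the first half, find the cube of largest integral in a grid whose mesh is a small fixed multiple of $w_0$. The terms $i\ge1$ contribute $o(1)$ to the standardized integrals. If $C_2$ is large, the center $\hat x$ of this cube is therefore within $3w_0$ of $\phi^{-1}(0)$ with probability at least $1-1/n$.

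On that event, the $i$th warped term is supported in the cube of radius $5w_i$ about $\hat x$. Its Lipschitz constant is at most $C\epsilon\mu_iw_i^{-d/2-1}$. Divide that cube into $M_i^d$ equal parts, where $M_i=\lceil\mu_i^{2/(d+2)}\rceil$. Project the second half of the data on the span of the indicators of all these parts, for $0\le i\le m$.

The variance is at most $C\epsilon^2\sum M_i^d$. The $i$th term is approximated within $C\epsilon\mu_iM_i^{-1}w_i^{-d/2}$ on its cube, and the normalized indicators of these nested cubes have a bounded Gram matrix. So the squared bias is at most $C\epsilon^2\sum\mu_i^2/M_i^2$. The exceptional event adds $o(\epsilon^2)$. Since $\mu_0^{2d/(d+2)}\le Cm$,
$$R^*(f,\kappa\epsilon)\le C\epsilon^2\sum_{i=0}^m\mu_i^{2d/(d+2)}\le C\,m\,\mu^{2d/(d+2)}\epsilon^2 .$$
The ratio in [2] is thus at least $c\mu^{4/(d+2)}\asymp(\log\log n)^{2/(d+2)}$. ∎

### 7.5 Proof of Theorem 3

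Let $f$ take independent random values $\pm1$ on $n$ equal intervals. Each sign poses a two-point problem with Bayes risk at least $c/n$. So every estimator has risk at least $c$ at some such $f$.

Fix this $f$ and $\delta\in(0,1]$. If two warps differ uniformly by at most $\delta^2/n$, the warped functions differ by at most $C\delta$ in $L^2$. The admitted warps have uniform metric entropy at most $Cu^{-1/\alpha}$ at radius $u$. So the orbit has a $C\delta$-net of log-cardinality at most $C(n/\delta^2)^{1/\alpha}$.

By Maurey's sampling argument, averages of $\lceil\delta^{-2}\rceil$ points of this net form a $C\delta$-net of the closed convex hull. Its log-cardinality is at most $C\delta^{-4}n^{1/\alpha}$. Least squares over it has risk at most $C(\delta^2+\delta^{-4}n^{1/\alpha-1})$. Take $\delta^6=n^{1/\alpha-1}$. ∎
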